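# Horizon-Free Distillation of Offline RL Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distilling an offline RL dataset means replacing it by a small dataset from which equally good policies can be learned. Sampling, spectral sparsification and matching of the empirical Bellman loss all leave an error that scales with the noise in the next-state value, and this noise grows with the horizon. We show that the dependence on this noise can be removed. Consider a dataset with $n$ states, and let $N$ count its states and state-action pairs. We give a deterministic polynomial-time algorithm that keeps and reweights $O\big(N\log n/(\varepsilon^2\log(1/\varepsilon))\big)$ transitions. For every function $V$, the average error of the resulting Bellman backup is at most $\varepsilon$ times the root mean square of the *expected* one-step change of $V$, plus an end-of-episode term. We prove that this size is optimal up to a constant factor, even if arbitrary synthetic transitions are allowed.

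The algorithm trains no model and sees neither rewards nor a discount factor. We deduce that one distilled dataset of nearly linear size supports near-optimal control for all rewards and all horizons up to the episode length, under the usual coverage condition and a bound on the mean squared advantage. The main tool is a geometric fact proved by Gaussian optimal transport: on any finite controlled Markov chain, a vector-valued function with small drift has one-step increments close to subspaces of logarithmic average dimension.

## 1 Introduction

Offline reinforcement learning (RL) learns policies from logged transitions. The same log is often reused with many rewards, discount factors and model classes. It is therefore natural to ask for a small dataset that can stand in for the log in all of these uses.

Gupta, Saket and Raghuveer [1] proposed a value-based approach to this problem that needs no model training. They match the empirical Bellman loss of the training and synthetic datasets on randomly drawn linear predictors. For general $d$-dimensional features their analysis needs $\exp(O(d\log d))$ predictors, and they ask for efficient algorithms that use the structure of the underlying Markov decision process (MDP). Behind this lies a more basic question: how many transitions must be kept for the distilled data to support long-horizon control?

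The difficulty appears already on a cycle. Let $H=1/(1-\gamma)$ be large, take $n=R\sqrt H$ states, and let each step be uniform in $\{-R,\dots,R\}$. Up to a shift and a constant factor, $V(s)=H\cos(2\pi s/n)$ is the value function of a reward in $[0,1]$. Its expected change in one step is $O(1)$, but its typical change is of order $\sqrt H$. This has two effects.

- The empirical Bellman loss of the correct predictor is $\Theta(H)$. Matching the loss within a factor $1\pm\varepsilon$ does not resolve squared Bellman errors below order $\varepsilon H$.
- A backup computed from $k$ independent successors has error of order $\sqrt{H/k}$. Making this small compared with one step's reward takes $k=\Omega(H)$.

On the cycle there is an easy remedy, which is to keep successors in opposite pairs. But it uses coordinates in which all value functions are smooth, and a general dataset comes with no coordinates. We prove that a remedy of this kind nevertheless always exists.

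**Our Contributions.**

**Horizon-free distillation.** We reduce any dataset to $O\big(N\log n/(\varepsilon^2\log(1/\varepsilon))\big)$ weighted transitions, from as many as order $Nn$. The error in the backup of every $V$ is controlled by its expected one-step change, with no variance term (Theorem 4.1). The same dataset matches the loss of [1] within a factor $1\pm\varepsilon$ for every predictor, linear or not.

**Learning from the distilled data.** For all rewards and discount factors at once, small Bellman error transfers in both directions between the training and distilled datasets (Theorem 4.2). This gives a guarantee for the learned policy (Corollary 4.3). The mean squared advantage takes the place that the next-state variance has in sampling bounds.

**Lower bounds.** The size in Theorem 4.1 is optimal, including both logarithms (Theorem 4.4). The dependence on the advantage in Theorem 4.2 is also necessary (Theorem 4.5).

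## 2 Previous Related Work

**Dataset Distillation.** The problem was introduced in [2]. Size guarantees are known for kernel ridge regression [3] and for some two-layer networks [4], and discrepancy methods give coresets for smooth supervised losses [5]. For offline RL, [6, 7] distill through behavioral cloning. The closest work is [1], from which we take the aim of training-free distillation that is valid for all action-value predictors. The empirical Bellman loss used there exceeds the squared Bellman error by a variance term. This is the classical double-sampling problem [8].

**Offline RL.** With independent samples, order $H/\varepsilon^2$ transitions per state-action pair are necessary and, up to logarithms, sufficient for value error $\varepsilon H$ [9]. Statistical bounds described as horizon-free, such as [10], count episodes, each of which has $H$ transitions. We count transitions. Our passage from Bellman error to policy quality follows [11]. A uniform bound on the advantage is known in imitation learning as recoverability [12, 13], and we need it only in mean square. For diffusions in given Euclidean coordinates, sparse chains are classically built by matching local moments [14].

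**Graph Sparsification.** Spectral sparsifiers exist for undirected graphs [15] and Eulerian directed graphs [16]. The latter bound the error in a backup by $O(\varepsilon)\,(\mathbb E(V(s')-V(s))^2)^{1/2}$, which is of order $\varepsilon\sqrt H$ on the cycle above. Our rounding follows the partial coloring scheme of Reis and Rothvoss [17]. We use the deterministic walk of Lau, Wang and Zhou [18], whose potential comes from [19, 20]. The walk, and part (b) of Theorem 4.1 taken alone, are theirs. The new step is to prove that the walk always has a good direction in our norm, which is not covered by their hypothesis $\sum_e|A_e|\preceq I$.

**Harmonic Functions.** Volume growth and entropy are known to bound the dimension of spaces of harmonic functions [21, 22]. Lemma B.1 is a local, quantitative statement in that spirit. Its proof uses the equal-mass partitions of [23].

## 3 Problem Definition

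We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}V=\max V-\min V$. Logarithms are natural.

**Datasets.** Let $\mathcal S$ and $\mathcal Z$ be the sets of distinct states and distinct state-action pairs in the training data. Put
$$n=|\mathcal S|\ge2,\qquad N=|\mathcal S|+|\mathcal Z|,\qquad \Lambda=\log(2n+2).$$
The state of a pair $z$ is $s_z$. The dataset is described by the empirical frequencies $w(z,s')$ of its transitions, and its *size* is $|\operatorname{supp}w|$. Define
$$\mu(z)=\sum_{s'}w(z,s'),\qquad PV(z)=\sum_{s'}\frac{w(z,s')}{\mu(z)}V(s'),\qquad \Delta V(z)=PV(z)-V(s_z).$$
We call $\Delta V$ the *drift* of $V$. For functions on $\mathcal Z$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L_1(\mu)$ and $L_2(\mu)$.

The *imbalance* of the data is
$$b(s)=\Pr_w[s_z=s]-\Pr_w[s'=s],\qquad \delta=\tfrac12\sum_s|b(s)|.$$
Only the first and last states of an episode contribute to $b$. So $\delta$ is at most the reciprocal of the average episode length, whichever policies produced the data.

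**Bellman Error.** A *task* is a reward $r:\mathcal Z\to[0,1]$ with a discount $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A *predictor* is any $f:\mathcal Z\to[0,H]$. Let $V_f(s)=\max_{z:s_z=s}f(z)$. A state with no logged action is terminal and has value $0$. The Bellman operator and the advantage are
$$Tf=r+\gamma PV_f,\qquad A_f(z)=V_f(s_z)-f(z)\ge0.$$
The empirical Bellman loss of [1] is
$$L_{\rm Bell}(w,f)=\sum_{z,s'}w(z,s')\big(f(z)-r(z)-\gamma V_f(s')\big)^2 .$$

Fix an initial distribution. In the MDP $(P,r,\gamma)$, a policy $\pi$ has expected return $J(\pi)$ and occupancy $d^\pi(z)=(1-\gamma)\sum_t\gamma^t\Pr[z_t=z]$.

**Distilled Datasets.** A distilled dataset consists of transition weights $\tilde w\ge0$ and loss weights $\nu:\mathcal Z\to\mathbb R_{>0}$. We require $\tilde w$ to have the same marginals on $z$ and on $s'$ as $w$. It defines $\tilde P$, $\tilde\Delta$ and $\tilde T$ as above. The learner measures Bellman error in the norm
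$$\|g\|_\nu^2=\sum_z\nu(z)g(z)^2.$$
The goal is a single small $\tilde w$ for which $\tilde T$ can replace $T$ in every task.

## 4 Our Results

**Horizon-Free Distillation.** Running times below count linear-algebra operations in exact real arithmetic.

**Theorem 4.1.** *For every dataset $w$ and $\varepsilon\in(0,1/2]$, Algorithm 1 computes, deterministically and in polynomial time, a distilled dataset $(\tilde w,\nu)$ with $\operatorname{supp}\tilde w\subseteq\operatorname{supp}w$ and size*
$$O\!\left(\frac{N\log n}{\varepsilon^2\log(1/\varepsilon)}\right).$$
*It satisfies $\|g\|_1\le\|g\|_\nu\le\sqrt2\|g\|_2$ for all $g$, and the following hold.*

*(a) For every $V:\mathcal S\to\mathbb R$,*
$$\|(\tilde P-P)V\|_\nu\le\varepsilon\big(\|\Delta V\|_2+\delta\operatorname{osc}V\big).$$

*(b) For every task and predictor, $|L_{\rm Bell}(\tilde w,f)-L_{\rm Bell}(w,f)|\le\varepsilon L_{\rm Bell}(w,f)$.*

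The algorithm uses the following notation. For signed weights $u$ on transitions and a positive vector $p$ on $\mathcal Z$, let
$$L_uV(z)=\sum_{s'}u(z,s')\big(V(s')-V(s_z)\big),\qquad |g|_p^2=\sum_z\frac{g(z)^2}{p(z)},\qquad \partial(V)^2=2\delta\sum_s|b(s)|V(s)^2 .$$
With absolute constants $C_1,C_2$ fixed in Appendix B, let
$$\rho(m)=C_1\sqrt{\frac{N\Lambda}{m\log(m/(N\Lambda))}},\qquad m_*=\frac{C_2N\Lambda}{\varepsilon^2\log(1/\varepsilon)}.$$

> **Algorithm 1: Horizon-Free Distillation**
>
> **Input:** $w_0=w$ and $\varepsilon$.
>
> 1. For $i=0,1,\dots$, while $m_i=|\operatorname{supp}w_i|$ exceeds $m_*$:
>    - Let $q_i(z)$ be the fraction of $\operatorname{supp}w_i$ that starts at $z$.
>    - Put $c_i=\rho(m_i)/(8\rho(m_*))$ and $p_i=\frac13\big(\mu+q_i+\sum_{j<i}c_jq_j\big)$.
>    - Define the symmetric matrix $\Gamma_i$ by $V^{\sf T}\Gamma_iV=2|L_{w_i}V|_{p_i}^2+2\partial(V)^2$.
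>    - Obtain $w_{i+1}$ from $(w_i,\Gamma_i)$ by the walk of Lemma B.2.
> 2. Output the final weights $\tilde w$ and $\nu=\mu^2/p$, where $p=\frac12\big(\mu+\sum_ic_iq_i\big)$.

**Learning from the Distilled Data.** Part (a) shows that good predictors remain good. A learner also needs the converse, so that no bad predictor looks good on the distilled data.

**Theorem 4.2.** *Let $\varepsilon\le\min(1/2,1/\Lambda)$ and put $\eta(f)=\varepsilon(1+\delta H+\|A_f\|_2)$. For every task and every predictor $f$, the output of Algorithm 1 satisfies*
$$\|f-\tilde Tf\|_\nu\le2\|f-Tf\|_2+\eta(f),\qquad \|f-Tf\|_1\le2\|f-\tilde Tf\|_\nu+\eta(f).$$

**Corollary 4.3.** *In the setting of Theorem 4.2, fix any task and any class $\mathcal F$ of predictors with $\|A_f\|_2\le B$. Let $\hat f$ minimize $\|f-\tilde Tf\|_\nu$ over $\mathcal F$, let $\hat\pi$ be its greedy policy, and let $\pi^*$ be optimal. If $d^{\pi^*},d^{\hat\pi}\le C_*\mu$, then*
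$$(1-\gamma)\big(J(\pi^*)-J(\hat\pi)\big)\le C_*\Big(4\inf_{f\in\mathcal F}\|f-Tf\|_2+3\varepsilon(1+\delta H+B)\Big).$$

Suppose that episodes have average length at least $H$ and that $\mathcal F$ contains the optimal action-value function $Q^*$. Then $\tilde O\big(NC_*^2(1+B)^2/\alpha^2\big)$ transitions give normalized suboptimality $\alpha\in(0,1)$. Here $\tilde O$ hides only powers of $\log n$, and the horizon does not appear.

**Lower Bounds.** Both bounds allow $\tilde P$ to be any Markov kernel from $\mathcal Z$ to $\mathcal S$, including kernels that use transitions absent from the data.

**Theorem 4.4.** *Let $\varepsilon\le1/100$ and let $n>1$ be a power of $\lceil\varepsilon^{-2}\rceil$. There is a dataset with $n$ states, one action and $\delta=0$ with the following property. Any $\tilde P$ that satisfies $\|(\tilde P-P)V\|_1\le\varepsilon\|\Delta V\|_2$ for all $V$ has at least*
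$$\frac{n\log n}{2000\,\varepsilon^2\log(1/\varepsilon)}$$
*nonzero entries.*

**Theorem 4.5.** *Let $H\ge2$ be an integer and $N$ a multiple of $6H$. There is a dataset with these parameters and $\delta=0$ with the following property. For any $\tilde P$ with at most $NH/12$ nonzero entries, some task of horizon $H$ has $\|A_{Q^*}\|_2^2\le H/4+4$ and $\|Q^*-\tilde TQ^*\|_1\ge1/48$.*

So preserving the Bellman equation of all tasks with $\|A_{Q^*}\|_2\le B$ can require $\Omega(NB^2)$ transitions. This matches Theorem 4.2 up to logarithms.

**Discussion of Our Results.** The *mean* advantage of $Q^*$ is always at most $1+\delta H$ (Appendix A.3). For long episodes, therefore, $\|A_{Q^*}\|_2^2=O(H)$, and our size bound is never worse in $H$ than the sampling bound. It is large only when the advantage is heavy-tailed, that is, when rare single decisions have very large consequences. Noise in the environment costs nothing. The constraint $\|A_f\|_2\le B$ involves only $f$ and $\mu$, so the learner can enforce it without the training data.

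For one known value function, exact matching follows from Carathéodory's theorem, but one must first solve the task. Our dataset is fixed before the task is chosen, and it serves the whole $n$-dimensional space of value functions.

Our size depends on the number of distinct pairs, so the result is useful when pairs recur with many different successors. For continuous states, it applies after any state aggregation. This covers one-hot features of the aggregated state-action pairs, which in general are not decomposable in the sense of [1]. We do not claim a bound in terms of the dimension of an arbitrary feature map.

All guarantees concern the MDP defined by the training data. For an environment with kernel $P^*$, the Bellman error increases by at most the usual statistical term $\|(P-P^*)V_f\|_1$.

**Organization of the Paper.** Section 5 outlines the arguments. Appendix A collects standard facts, and Appendix B proves Theorem 4.1. Appendix C proves Theorem 4.2 and Corollary 4.3, and Appendix D proves the lower bounds.

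## 5 Overview of our Techniques

**Proof Outline of Theorem 4.1.** Each round perturbs the weights until a quarter of them vanish, while a potential controls the error. At any moment the potential specifies a map $F:\mathcal S\to\mathbb R^N$, whose coordinates are the value functions currently most at risk. We need many perturbations that barely change $PF$. They exist if, for each pair $z$, the increments $F(s')-F(s_z)$ lie close to a low-dimensional subspace.

To find these subspaces, we transport a Gaussian optimally onto the points $F(s)$, giving each the same mass. The transport potential $\Phi$ is convex and $O(\sqrt{\log n})$-Lipschitz on these points. At each point its subgradients have Gaussian measure at least $1/(n+1)$. A convex set of that measure is wide in all but $O(\log n)$ directions, so $\Phi$ has a kink in all but $O(\log n)$ directions. Increments in the kinked directions raise the expectation of $\Phi$ to first order. But the changes of $\Phi$ telescope along trajectories, so these increases must be paid for by the drift of $F$ and by the ends of episodes. Optimal transport enters only the analysis.

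**Proof Outline of Theorem 4.2.** We must bound the error by the drift under $\tilde P$ instead of $P$. The errors of later rounds may concentrate on few pairs. Supports only shrink, however, so the concentration seen from an earlier round is at most the ratio of the support sizes. The higher accuracy of the earlier round compensates for this ratio.

**Proof Outlines of Theorems 4.4 and 4.5.** The first uses a walk that resamples one of about $\log n/\log(1/\varepsilon)$ coordinates. Testing on coordinate indicators forces order $\varepsilon^{-2}$ successors per coordinate. The second uses $H$ goals, each reached through its own gate. A sparse kernel must omit some gate from most of its rows.

## 6 Conclusions

A logarithmic number of transitions per state-action pair is, on average, necessary and sufficient to preserve all Bellman backups to a fixed accuracy relative to the drift. The variance of the next-state value, through which the horizon enters sampling bounds, is thus no obstacle to distillation.

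Two questions remain. One is whether such datasets can be built in nearly linear time. The other is whether the advantage term can be dropped when *every* policy is covered by the data, a case that Theorem 4.5 does not address.

## A Preliminaries for Appendix

Below, $\mathbf g$ is a standard Gaussian vector and $\kappa=\sqrt{2\Lambda}$. For every vector $x$,
$$\Pr[\langle \mathbf g,x\rangle<-\kappa|x|]\le e^{-\Lambda}=\frac1{2n+2}.\tag{1}$$
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\Gamma^{+/2}$ for the square root of the pseudoinverse, and $\mathbf 1_s$ for a coordinate vector.

### A.1 Equal-mass Gaussian cells

The existence statement below is from [23]. We include a short proof.

**Lemma A.1.** *Let $x_1,\dots,x_k$ be distinct points of a Euclidean space, with $k\le n+1$. There are numbers $\varphi_i$ such that each cell*
$$K_i=\{g:\ \langle g,x_j-x_i\rangle\le\varphi_j-\varphi_i\text{ for all }j\}$$
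*has Gaussian measure $1/k$. Moreover, $|\varphi_i-\varphi_j|\le\kappa|x_i-x_j|$.*

*Proof.* Consider the convex function
$$\varphi\mapsto\mathbb E\max_i\big(\langle\mathbf g,x_i\rangle-\varphi_i\big)+\frac1k\sum_i\varphi_i.$$
It is unchanged when a constant is added to all $\varphi_i$. On $\{\sum_i\varphi_i=0\}$ it is at least $\max_i(-\varphi_i)$, so it attains its minimum. Ties have probability zero, so its $i$-th partial derivative exists and equals $1/k-\Pr[\mathbf g\in K_i]$. This vanishes at the minimum.

By (1), $K_i$ contains some $g$ with $\langle g,x_j-x_i\rangle\ge-\kappa|x_j-x_i|$. Hence $\varphi_j-\varphi_i\ge-\kappa|x_j-x_i|$. Exchanging $i$ and $j$ finishes the proof. ∎

### A.2 A barrier potential

Fix $\alpha>0$. For a symmetric $D\times D$ matrix $X$, let
$$\Psi(X)=\min_{u>\lambda_{\max}(X)}\ \big[u+\alpha^2\operatorname{tr}(uI-X)^{-1}\big].$$
This is the potential of [18, 19]. At the minimizing $u$, the matrix $R=\alpha(uI-X)^{-1}$ has $\operatorname{tr}R^2=1$. Also $\lambda_{\max}(X)<u\le\Psi(X)$ and $\Psi(0)=2\alpha\sqrt D$. Put $M=R^2+R/\sqrt D$, so that $\operatorname{tr}M\le2$.

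**Lemma A.2.** *If $Y$ is symmetric and $\|Y\|\le\alpha/2$, then*
$$\Psi(X+Y)\le\Psi(X)+\operatorname{tr}(R^2Y)+\frac{2\sqrt D}{\alpha}\|M^{1/2}YM^{1/2}\|_F^2 .$$

*Proof.* The matrix $Z=R^{1/2}YR^{1/2}/\alpha$ has norm at most $1/2$. So $uI-X-Y\succ0$, and
$$(uI-X-Y)^{-1}=\alpha^{-1}R^{1/2}(I-Z)^{-1}R^{1/2}\preceq\alpha^{-1}R^{1/2}(I+Z+2Z^2)R^{1/2}.$$
Keeping the same $u$, the potential increases by at most $\operatorname{tr}(R^2Y)+\frac2\alpha\operatorname{tr}(R^2YRY)$. Now use $R^2\preceq M$ and $R\preceq\sqrt D\,M$. ∎

### A.3 Two Bellman identities

The definitions give
$$\Delta V_f=\big[(1-\gamma)PV_f-r\big]-A_f-(f-Tf),\tag{2}$$
and the bracket lies in $[-1,1]$. The same identity holds with $\tilde\Delta,\tilde P,\tilde T$. We have $\mathbb E_\mu\Delta V=-\sum_sb(s)V(s)\ge-\delta\operatorname{osc}V$. Taking $f=Q^*$ therefore gives $\mathbb E_\mu A_{Q^*}\le1+\delta H$.

Next, telescoping along a trajectory gives, for any policy $\pi$,
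$$(1-\gamma)\big(J(\pi)-\mathbb EV_f(s_0)\big)=\sum_zd^\pi(z)\big(Tf(z)-f(z)-A_f(z)\big).$$
Here $A_f\ge0$, and $A_f=0$ on the actions of the greedy policy $\pi_f$. Hence, as in [11],
$$(1-\gamma)\big(J(\pi)-J(\pi_f)\big)\le\sum_z\big(d^\pi(z)-d^{\pi_f}(z)\big)\big(Tf(z)-f(z)\big).\tag{3}$$

## B Proof of Theorem 4.1

### B.1 Small drift forces low local dimension

For $F:\mathcal S\to\mathbb R^k$, apply $L_w$ coordinatewise and define the total drift
$$\mathcal D_w(F)=\sum_z|L_wF(z)|+\sum_s|b(s)|\,|F(s)|.$$

**Lemma B.1.** *There is an absolute constant $C$ such that the following holds for every dataset $w$, every $F:\mathcal S\to\mathbb R^k$ and every integer $\ell\ge8\Lambda$. There are subspaces $U_z\subseteq\mathbb R^k$ with $\sum_z\dim U_z\le2\ell N$ such that, for all $(z,s')$,*
$$w(z,s')\operatorname{dist}\big(F(s')-F(s_z),U_z\big)\le C\sqrt{\frac{\Lambda}{\log(\ell/\Lambda)}}\cdot\frac{\mathcal D_w(F)}{\ell N}.$$

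*Proof.* **Step 1: a budget for each pair.** Apply Lemma A.1 to the point set $F(\mathcal S)\cup\{0\}$, normalized so that the origin receives the number $0$. Let $\Phi(s)$ and $K_s$ be the number and the cell of $F(s)$. Then $|\Phi(s)|\le\kappa|F(s)|$. Define
$$\beta_z=L_w\Phi(z)+\kappa|L_wF(z)|.$$
Since $\sum_zL_w\Phi(z)=-\sum_sb(s)\Phi(s)$, we have
$$\beta:=\sum_z\beta_z\le\kappa\,\mathcal D_w(F).\tag{4}$$

Fix $z$. For each $s'$, define a vector and a Gaussian random variable by
$$x_{s'}=w(z,s')\big(F(s')-F(s_z)\big),\qquad Z_{s'}=w(z,s')\big(\Phi(s')-\Phi(s_z)\big)-\langle\mathbf g,x_{s'}\rangle.$$
All $Z_{s'}$ are nonnegative when $\mathbf g\in K_{s_z}$, which has probability at least $2e^{-\Lambda}$. Their sum is $L_w\Phi(z)-\langle\mathbf g,L_wF(z)\rangle$. By (1), this exceeds $\beta_z$ with probability at most $e^{-\Lambda}$. Therefore
$$\Pr\Big[Z_{s'}\ge0\text{ for all }s',\ \ \sum_{s'}Z_{s'}\le\beta_z\Big]\ge e^{-\Lambda}.\tag{5}$$
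In particular, $\beta_z\ge0$.

**Step 2: the subspaces.** Let $\ell_z=\ell+\lfloor\ell N\beta_z/\beta\rfloor$, or $\ell_z=\ell$ if $\beta=0$. Then
$$\sum_z\ell_z\le2\ell N,\qquad \frac{\beta_z}{\ell_z}\le\frac{\beta}{\ell N}.$$
Choose $\ell_z$ of the vectors $x_{s'}$ greedily, each time taking one farthest from the span of those already chosen. Repetitions are allowed. Let $U_z$ be their span, and let $\tau=\max_{s'}\operatorname{dist}(x_{s'},U_z)$. We must bound $\tau$, and may assume $\tau>0$.

Each chosen vector is then at distance at least $\tau$ from the span of its predecessors. In particular, the chosen vectors are distinct. Write $Z_1,\dots,Z_{\ell_z}$ for the corresponding variables. Conditionally on its predecessors, each $Z_i$ is Gaussian with standard deviation at least $\tau$.

**Step 3: anti-concentration.** Let $\theta=2\Lambda/\ell_z\le1/4$. Define $t>0$ by $\Pr[N(0,1)>t]=\theta$, and put $\lambda=4\theta/(t\tau)$. We claim that every Gaussian $Z$ with standard deviation at least $\tau$ satisfies
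$$\mathbb E\big[\mathbf 1\{Z\ge0\}e^{-\lambda Z}\big]\le1-\theta.$$
If $\mathbb EZ\le t\tau$, then $\Pr[Z<0]\ge\theta$ and the claim follows. Otherwise $Z\ge t\tau$ with probability at least $1/2$. On that event $e^{-\lambda Z}\le e^{-4\theta}\le1-2\theta$, which again gives the claim.

Apply the claim by successive conditioning and combine it with (5):
$$e^{-\Lambda}\le e^{\lambda\beta_z}\,\mathbb E\prod_{i\le\ell_z}\mathbf 1\{Z_i\ge0\}e^{-\lambda Z_i}\le e^{\lambda\beta_z}(1-\theta)^{\ell_z}\le e^{\lambda\beta_z-2\Lambda}.$$
So $\lambda\beta_z\ge\Lambda$, which gives
$$\tau\le\frac{8\beta_z}{\ell_zt}\le\frac{8\beta}{\ell Nt}.$$
The Gaussian lower tail estimate gives $t\ge c\sqrt{\log(\ell/\Lambda)}$ for an absolute $c>0$. Together with (4), this proves the lemma. ∎

### B.2 Removing a quarter of the transitions

For $x\in\mathbb R^{\mathcal Z}\oplus\mathbb R^{\mathcal S}=\mathbb R^N$, let
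$$\mathcal E_w(x)=\sum_{z,s'}w(z,s')(x_z-x_{s'})^2 .$$
We view a map $F:\mathcal S\to\mathbb R^k$ also as an $n\times k$ matrix.

**Lemma B.2.** *Let $C_1$ be a sufficiently large absolute constant. Let $w$ have size $m\ge1600N\Lambda$, and let $q(z)>0$ be the fraction of its support that starts at $z$. Let $\Gamma\succeq0$ satisfy $\mathcal D_w(F)^2\le\operatorname{tr}(F^{\sf T}\Gamma F)$ for all $F$.*

*Then one can compute in polynomial time weights $w'\ge0$ with the same marginals as $w$, supported on at most $3m/4$ of its transitions, such that for all $V$ and $x$,*
$$|L_{w'-w}V|_q^2\le\rho(m)^2\,V^{\sf T}\Gamma V,\qquad|\mathcal E_{w'}(x)-\mathcal E_w(x)|\le\rho(m)\,\mathcal E_w(x).$$

*Proof.* **Step 1: a matrix formulation.** Index the support by $e=(z,s')$. For $y\in\mathbb R^m$, let $yw$ be the entrywise product.

If $\Gamma V=0$, then $\mathcal D_w(V)=0$, and so
$$\sum_ew_e\big(V(s')-V(s_z)\big)^2=-\sum_sb(s)V(s)^2-2\sum_zV(s_z)L_wV(z)=0.$$
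Hence $L_{yw}$ vanishes on $\ker\Gamma$ for every $y$.

Let $E$ be the matrix of the quadratic form $\mathcal E_w$, and put $u_e=\sqrt{w_e}\,E^{+/2}(\mathbf 1_z-\mathbf 1_{s'})$. Then $\sum_eu_eu_e^{\sf T}\preceq I$. Define
$$X_1(y)=\operatorname{diag}(q)^{-1/2}L_{yw}\Gamma^{+/2},\qquad X_2(y)=\sum_ey_eu_eu_e^{\sf T},$$
$$Y(y)=\begin{pmatrix}0&X_1(y)\\X_1(y)^{\sf T}&0\end{pmatrix}\oplus X_2(y)\oplus\big(-X_2(y)\big).$$
The matrix $Y(y)$ is linear in $y$ and has order $D=3N$. Its spectrum is symmetric about $0$. Both inequalities of the lemma hold for $w'=w+yw$ once $\|Y(y)\|\le\rho(m)$. Set $\alpha=\rho(m)/(4\sqrt D)$.

**Step 2: there are many good directions.** Let $M=M_1\oplus M_2\oplus M_3\succeq0$ have trace at most $2$. We claim that
$$\|M^{1/2}Y(v)M^{1/2}\|_F^2\le\frac{\alpha^2}{m}|v|^2\tag{6}$$
for all $v$ in some subspace of $\mathbb R^m$ of codimension at most $m/5$. We will use the fact that a linear map of squared Frobenius norm at most $S$ has at most $S/\sigma$ squared singular values above $\sigma$.

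For the first block, define vectors in $\mathbb R^N$ by
$$a_z=q(z)^{-1/2}M_1^{1/2}(\mathbf 1_z,0),\qquad F(s)=M_1^{1/2}(0,\Gamma^{+/2}\mathbf 1_s).$$
The first block of $M^{1/2}Y(v)M^{1/2}$ is $G+G^{\sf T}$, where
$$G=\sum_za_z\big(L_{vw}F(z)\big)^{\sf T}.$$
Also, $\mathcal D_w(F)^2\le\operatorname{tr}(F^{\sf T}\Gamma F)\le\operatorname{tr}M_1\le2$.

Apply Lemma B.1 to this $F$ with $\ell=\lfloor m/(20N)\rfloor\ge m/(40N)$. Note that $\ell/\Lambda\ge\sqrt{m/(N\Lambda)}\ge40$. Let $\xi_e$ be the component of $w_e(F(s')-F(s_z))$ orthogonal to $U_z$. Then $|\xi_e|\le\tau$ for all $e$, where
$$\tau^2=O\!\left(\frac{\Lambda}{m^2\log(m/(N\Lambda))}\right).$$

Require $L_{vw}F(z)\perp U_z$ for all $z$. These are at most $2\ell N\le m/10$ linear constraints on $v$. Under them, $G=\sum_{e=(z,s')}v_e\,a_z\xi_e^{\sf T}$. As a linear map on all of $\mathbb R^m$, the last expression has squared Frobenius norm at most
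$$\tau^2\sum_zm\,q(z)|a_z|^2=\tau^2m\sum_z(M_1)_{zz}\le2\tau^2m.$$
Require $v$ to be orthogonal to its singular directions with squared singular value above $40\tau^2$. There are at most $m/20$ of them. Now $\|G+G^{\sf T}\|_F^2\le160\tau^2|v|^2$.

For the other two blocks we argue as in [17, 18]. The numbers $\sigma_e=u_e^{\sf T}(M_2+M_3)u_e$ sum to at most $2$. Require $v_e=0$ for the at most $m/40$ indices with $\sigma_e>80/m$. On the remaining coordinates, the map from $v$ to these two blocks has squared Frobenius norm at most $\sum\sigma_e^2\le160/m$. After removing at most $m/40$ singular directions, the two blocks contribute at most $6400|v|^2/m^2$.

The total codimension is at most $m/10+m/20+m/40+m/40=m/5$. Since $m\le Nn$, we have $\log(m/(N\Lambda))\le\Lambda$. So for large $C_1$,
$$160\tau^2+\frac{6400}{m^2}\le\frac{C_1^2\Lambda}{48\,m^2\log(m/(N\Lambda))}=\frac{\alpha^2}m,$$
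which proves (6).

**Step 3: the walk.** Start at $y=0$. While fewer than $m/2$ coordinates of $y$ equal $\pm1$, compute the matrices $R$ and $M$ of Appendix A.2 at $X=Y(y)$. They are block diagonal. Consider unit vectors $v$ such that:

- $v_e=0$ whenever $y_e=\pm1$;
- both marginals of $vw$ vanish;
- $\langle v,y\rangle=0$ and $\operatorname{tr}(R^2Y(v))=0$.

These are fewer than $m/2+N+2<4m/5$ linear constraints, so some such $v$ satisfies (6). Choose $v$ to minimize the left side of (6), which is an eigenvector computation. Replace $y$ by $y+\zeta v$, where $\zeta\le1/(16D)$ is as large as possible subject to staying in $[-1,1]^m$.

We show by induction that
$$\Psi(Y(y))\le2\alpha\sqrt D\,\big(1+|y|^2/m\big)\le4\alpha\sqrt D=\rho(m).\tag{7}$$
This holds at $y=0$. Suppose it holds at the current $y$. The spectrum of $X$ is symmetric, so $uI-X\preceq2uI\preceq8\alpha\sqrt D\,I$. Hence $M\succeq R/\sqrt D\succeq I/(8D)$. By (6), $\|Y(v)\|\le8D\alpha$, and so $\|Y(\zeta v)\|\le\alpha/2$. Lemma A.2 shows that the potential increases by at most $2\alpha\sqrt D\,\zeta^2/m$. Meanwhile $|y|^2$ increases by exactly $\zeta^2$. This proves (7).

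Each step either increases $|y|^2$ by $(16D)^{-2}$ or fixes a new coordinate at $\pm1$. So the walk ends within $256D^2m+m$ steps. At the end, $\|Y(y)\|\le\rho(m)$ by (7). Replacing $y$ by $-y$ if necessary, at least $m/4$ coordinates equal $-1$. Take $w'=w+yw$. ∎

### B.3 Combining the rounds and completing the proof

Write $\rho_i=\rho(m_i)$ and $\rho_*=\rho(m_*)$. Take $C_2=\max\{1600,(300C_1)^2\}$. Then $m_*/(N\Lambda)\ge C_2/\varepsilon$, and so
$$\rho_*\le\varepsilon/300.$$

The function $\rho(m)\sqrt m$ is decreasing, and each round shrinks the support by a factor of at least $4/3$. So if rounds $0,\dots,I-1$ are reached, then
$$\rho_i\le\rho_*\sqrt{m_*/m_i}\le(3/4)^{(I-1-i)/2}\rho_*.\tag{8}$$
Summing geometric series gives
$$\sum_i\rho_i\le8\rho_*,\qquad\sum_ic_i\le1,\qquad\sum_i\frac{\rho_i}{\sqrt{c_i}}=\sum_i\sqrt{8\rho_*\rho_i}\le41\rho_*.\tag{9}$$

These bounds hold for every initial segment of rounds, so each $p_i$ has total mass at most $1$. The rounds preserve both marginals, and hence $\mu$ and $b$. By Cauchy–Schwarz,
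$$\mathcal D_{w_i}(F)^2\le2\sum_z\frac{|L_{w_i}F(z)|^2}{p_i(z)}+4\delta\sum_s|b(s)||F(s)|^2=\operatorname{tr}(F^{\sf T}\Gamma_iF).$$
Thus Lemma B.2 applies in every round. From now on $I$ is the total number of rounds. Since $m_0\le Nn$, we have $I\le1+\log_{4/3}n\le4\Lambda$. The final size is at most $m_*$.

The vector $p$ has total mass at most $1$ and satisfies $p\ge\mu/2$. Since $\|g\|_\nu=|\mu g|_p$, this gives $\|g\|_1\le\|g\|_\nu\le\sqrt2\|g\|_2$.

**Part (a).** Both sides are unchanged when a constant is added to $V$. Center $V$ so that $\max|V|=\frac12\operatorname{osc}V$. Then $\partial(V)\le\delta\operatorname{osc}V$. Define
$$h_i=L_{w_{i+1}-w_i}V,\qquad e_i=|h_i|_{q_i}.$$
We have $L_{w_0}V=\mu\,\Delta V$ and $\sum_ih_i=\mu\,(\tilde P-P)V$. Lemma B.2 gives
$$e_i\le\sqrt2\,\rho_i\big(|L_{w_i}V|_{p_i}+\delta\operatorname{osc}V\big).\tag{10}$$

Now $L_{w_i}V=\mu\,\Delta V+\sum_{j<i}h_j$. Also $p_i\ge\mu/3$, and $p_i\ge c_jq_j/3$ for $j<i$. Therefore
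$$|L_{w_i}V|_{p_i}\le\sqrt3\,\|\Delta V\|_2+\sqrt3\sum_{j<i}\frac{e_j}{\sqrt{c_j}}.$$
If there are no rounds, there is nothing to prove. Otherwise let $\Theta=\max_ie_i/\rho_i$ and $S=\|\Delta V\|_2+\delta\operatorname{osc}V$. By (9) and (10),
$$\Theta\le\sqrt6\,S+41\sqrt6\,\rho_*\Theta.$$
As $\rho_*\le1/600$, this gives $\Theta\le3S$. Finally, $p\ge c_iq_i/2$, so
$$\|(\tilde P-P)V\|_\nu\le\sum_i|h_i|_p\le\sqrt2\,\Theta\sum_i\frac{\rho_i}{\sqrt{c_i}}\le174\rho_*S\le\varepsilon S.$$

**Part (b).** We have $L_{\rm Bell}(w_i,f)=\mathcal E_{w_i}(x)$ for $x=(f-r,\gamma V_f)$. Round $i$ changes this by a factor in $[1-\rho_i,1+\rho_i]$. Since $\sum_i\rho_i\le8\varepsilon/300$, the product of these factors lies in $[1-\varepsilon,1+\varepsilon]$. ∎

## C Proof of Theorem 4.2 and Corollary 4.3

By (2),
$$\|\Delta V_f\|_2\le1+\|A_f\|_2+\|f-Tf\|_2.$$
Also $\operatorname{osc}V_f\le H$. Theorem 4.1(a) therefore gives
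$$\|f-\tilde Tf\|_\nu\le\sqrt2\|f-Tf\|_2+\varepsilon\|f-Tf\|_2+\eta(f).$$
This proves the first inequality, since $\sqrt2+\varepsilon\le2$.

For the second, use (2) for the distilled data. It gives $\tilde\Delta V_f=g_1-g_2$, where
$$\|g_1\|_2\le1+\|A_f\|_2,\qquad g_2=f-\tilde Tf.$$
Let $V$ be $V_f$ centered as in Appendix B.3, and define $h_i,e_i$ as there. Expanding from the last round instead of the first,
$$L_{w_i}V=\mu g_1-\mu g_2-\sum_{j\ge i}h_j.$$

For $j\ge i$, the support of $w_j$ is contained in that of $w_i$. So $q_j\le(m_i/m_j)q_i\le(m_i/m_*)q_i$. Using $\sum_jc_j\le1$, we obtain
$$q_j\le\frac{3m_i}{m_*}\,p_i\quad(j\ge i),\qquad p\le\frac{3m_i}{m_*}\,p_i.$$
With $\Sigma=\sum_je_j$, it follows that
$$|L_{w_i}V|_{p_i}\le\sqrt3\,\|g_1\|_2+\sqrt{3m_i/m_*}\,\big(\|g_2\|_\nu+\Sigma\big).$$
Insert this in (10) and use $\rho_i\sqrt{m_i/m_*}\le\rho_*$ from (8):
$$e_i\le\sqrt6\,\rho_i\big(\|g_1\|_2+\delta H\big)+\sqrt6\,\rho_*\big(\|g_2\|_\nu+\Sigma\big).$$

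Since $I\le4\Lambda$ and $\varepsilon\le1/\Lambda$, we have $\sqrt6\,I\rho_*\le1/2$. Summing over $i$ and rearranging gives
$$\Sigma\le16\sqrt6\,\rho_*\big(\|g_1\|_2+\delta H\big)+\|g_2\|_\nu\le\eta(f)+\|g_2\|_\nu.$$
Each $q_i$ is a probability vector, so $\sum_z|h_i(z)|\le e_i$. Hence $\|(\tilde P-P)V_f\|_1\le\Sigma$, and
$$\|f-Tf\|_1\le\|g_2\|_1+\Sigma\le2\|f-\tilde Tf\|_\nu+\eta(f).$$
This proves Theorem 4.2.

For the corollary, let $\eta=\varepsilon(1+\delta H+B)$. For any $f\in\mathcal F$,
$$\|\hat f-T\hat f\|_1\le2\|\hat f-\tilde T\hat f\|_\nu+\eta\le2\|f-\tilde Tf\|_\nu+\eta\le4\|f-Tf\|_2+3\eta.$$
Now apply (3), noting that $|d^{\pi^*}-d^{\hat\pi}|\le C_*\mu$. ∎

## D Lower Bounds

### D.1 Proof of Theorem 4.4

Let $W=\lceil\varepsilon^{-2}\rceil$, $n=W^d$ and $\mathcal S=[W]^d$. A transition picks a uniform coordinate and replaces it by a uniform symbol, possibly the same one. Let $\mu$ be uniform. It is stationary, so $\delta=0$.

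For a vector-valued $F$, apply the hypothesis to $V=\langle\mathbf g,F\rangle$ and take expectations. This gives
$$\mathbb E_s|(\tilde P-P)F(s)|\le\sqrt{\pi/2}\;\varepsilon\,\big(\mathbb E_s|\Delta F(s)|^2\big)^{1/2}.$$
We use two test maps:
$$F_1(s)=\mathbf 1_s,\qquad F_2(s)=\sum_{i\le d}\mathbf 1_{(i,s_i)}\in\mathbb R^{[d]\times[W]}.$$
They satisfy $|\Delta F_1|\le\sqrt2$ and $|\Delta F_2|^2=(1-1/W)/d$. By Markov's inequality, at least half of the states $s$ satisfy both
$$|(\tilde P-P)F_1(s)|\le8\varepsilon,\qquad|(\tilde P-P)F_2(s)|\le8\varepsilon/\sqrt d.\tag{11}$$

Fix such an $s$. Let $\theta_0$ and $\theta_1$ be the probabilities under $\tilde P$ of moving to Hamming distance $0$ and $1$. The first bound in (11) gives $\theta_0\le1/W+8\varepsilon\le9\varepsilon$.

The Hamming distance from $s$ to $s'$ is $d-\langle F_2(s),F_2(s')\rangle$, and $|F_2(s)|=\sqrt d$. So the second bound shows that the expected distance under $\tilde P$ is at most $1+8\varepsilon$. It is also at least $2-2\theta_0-\theta_1$. Hence $\theta_1\ge1-26\varepsilon\ge1/2$.

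Suppose $s$ has $k$ successors under $\tilde P$. Restrict vectors to the coordinates $(i,a)$ with $a\ne s_i$. Each neighbor of $s$ contributes its probability to a different one of these coordinates. So the restriction of $\tilde PF_2(s)$ has norm at least $\theta_1/\sqrt k$.

The restriction of $PF_2(s)$ has all entries equal to $1/(dW)$, so its norm is at most $\varepsilon/\sqrt d$. By (11),
$$\frac1{2\sqrt k}\le\frac{9\varepsilon}{\sqrt d},\qquad\text{that is,}\qquad k\ge\frac d{324\varepsilon^2}.$$
This holds for at least $n/2$ states, and $d\ge\log n/(3\log(1/\varepsilon))$. The theorem follows. ∎

### D.2 Proof of Theorem 4.5

Let $\gamma=1-1/H$. Take $c=N/(6H)$ disjoint copies of the following system. It has hubs $1,\dots,H$ and goals $g_1,\dots,g_H$.

- At hub $u$, the action *wander* moves to a uniform hub of the same copy, and *commit* moves to $g_u$.
- At $g_u$, the action *stay* remains at $g_u$, and *leave* moves to $u$.

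Let $\mu$ be uniform on the $4cH$ pairs. It is stationary, so $\delta=0$.

Task $j$ pays $1$ for staying at $g_j$ in any copy, and $0$ otherwise. Put $x=\gamma^2H/(1+\gamma)\ge H/6$. Substituting into the Bellman equation verifies that
$$V^*(g_j)=H,\qquad V^*(j)=\gamma H,\qquad V^*(u)=x,\qquad V^*(g_u)=\gamma x\quad(u\ne j),$$
and that $Q^*=x$ at every *wander* pair. The advantage is at most $H$ at $(j,\textit{wander})$ and at most $2$ elsewhere. So $\|A_{Q^*}\|_2^2\le H/4+4$.

Suppose $\tilde P$ has at most $NH/12=cH^2/2$ nonzero entries. Then for some $j$, at most $cH/2$ entries lead to a copy of $j$ or $g_j$. So at least half of the $cH$ *wander* pairs lead only to states of value at most $x$ in task $j$. At these pairs,
$$Q^*-\tilde TQ^*\ge(1-\gamma)x\ge1/6.$$
They have $\mu$-mass at least $1/8$, which gives $\|Q^*-\tilde TQ^*\|_1\ge1/48$. ∎
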